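# Margin Bounds for Statistical Parsing Models: Almost Linear Dependence on Sentence Length Is Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract** Collins' margin bounds for parsing contain a factor $\log N$, where $N$ bounds the number of candidate parses. This factor typically grows linearly with the sentence length $L$. It is known to be necessary for unrestricted feature maps. We show that almost all of it is necessary for ordinary weighted context-free grammars of almost linear size. For infinitely many $L$ we construct a grammar with $L^{1+o(1)}$ rules, and a distribution, such that every training sample of up to $L^{1-o(1)}$ sentences is fitted with constant normalized margin by weights whose expected error is at least $1/2$. For grammars of polynomial size we determine the worst-case sample size at which a large 2-norm or 1-norm margin guarantees small constant error, up to a factor $L^{o(1)}$. Finally, for a polynomial-size grammar with real-valued rule features, we show that the unique solution of Collins' 1-norm linear program, with slack penalty $C\ge2$, overfits in the same way.

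## 1. Introduction

Collins (2004) showed that any linear parsing model which has a large margin on its training data has small expected error. His 2-norm bound takes effect after roughly $(R^2/\gamma^2)\log N$ examples. Here $\gamma$ is the margin, $R$ bounds the distance between the feature vectors of two parses of a sentence, and $N$ bounds the number of incorrect parses. He pointed out that $\log N$ usually grows linearly with the sentence length $L$, and asked whether this factor could be removed.

Daniely and Shalev-Shwartz (2014) showed that in general it cannot. Their lower bound, however, is free to choose the feature vectors of the $N$ candidates. A grammar has far less freedom, because its exponentially many parses are assembled from a small number of rules and searched by dynamic programming. For the sequence-labeling model that they also study, their lower bound is only logarithmic in the length. This leaves open the case which motivated the question. For a weighted grammar with $n$ rules, can $\log N$ be replaced by a quantity such as $\log(nL)$?

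This paper shows that it cannot be replaced even by $L^{1-\epsilon}$, for any $\epsilon>0$. This holds when $R/\gamma$ is less than 9, the features are rule counts, and the grammar has only $L^{1+o(1)}$ rules. The grammar depends on $L$. The result concerns guarantees that hold for all large-margin parameter vectors, as Collins' margin bounds do. It does not apply to every learning algorithm: the perceptron does well on our examples.

The idea is to make the lexical weights an encoding of the set of sentences that are missing from the training data. Each incorrect parse is then an attempted proof that the sentence being parsed belongs to this set. The main technical task is to find a proof system which a small grammar can check, and whose proofs are barely longer than the number of bits encoded.

Section 2 gives definitions. Section 3 constructs the proof system. Section 4 converts it to a grammar and gives nearly matching upper bounds. Section 5 shows that, for a richer representation, one of Collins' training algorithms actually selects the overfitting weights. Section 6 discusses earlier work and the sources of the ideas that we use.

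## 2. Linear Models and Margins

All grammars in this paper are in Chomsky Normal Form, so a parse of $L$ words contains $2L-1$ rule occurrences. We write $\mathbf{GEN}(x)$ for the set of parses of a sentence $x$. Except in section 5 and the appendix, $\Phi(x,y)\in\Re^n$ is the vector of rule counts in the parse $y$. Parameters $\Theta\in\Re^n$ define the parser

$$h_\Theta(x)=\arg\max_{y\in\mathbf{GEN}(x)}\Theta\cdot\Phi(x,y),$$

with ties broken by a fixed ordering of trees. Examples $(x,y)$, with $y\in\mathbf{GEN}(x)$, are drawn independently from a distribution. We write $Er(h_\Theta)$ for the probability that $h_\Theta(x)\ne y$.

The *gap* of $\Theta$ on an example is

$$\Theta\cdot\Phi(x,y)-\max_{z\in\mathbf{GEN}(x),\,z\neq y}\Theta\cdot\Phi(x,z).$$

Dividing the gap by $\|\Theta\|_2$ gives the *2-norm margin*, and dividing it by $\|\Theta\|_1$ gives the *1-norm margin*.

Let $R$ and $R_\infty$ bound the 2-norm and the infinity norm of $\Phi(x,y)-\Phi(x,z)$, over sentences $x$ in the input domain and $y,z\in\mathbf{GEN}(x)$. Let $N$ be the largest value of $|\mathbf{GEN}(x)|-1$. By theorem 8 of (Collins, 2004), with probability at least $1-\delta$, parameters with 2-norm margin at least $\gamma$ on all $m$ training examples satisfy

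$$Er(h_\Theta)\le O\left(\sqrt{\frac1m\left(\frac{R^2}{\gamma^2}(\log m+\log N)+\log\frac1\delta\right)}\right).\tag{1}$$

His theorem 9 gives the same statement for the 1-norm margin, with $R_\infty^2\log n$ in place of $R^2$.

## 3. Checking Trees

### 3.1 Definitions

A *checking tree* has the following components:

- A finite alphabet $K$ containing $0$ and $1$.
- An ordered rooted tree with $L$ leaves, all at the same depth. Internal nodes at the same depth have the same number of children, which is at least two.
- For each internal node, a set of *allowed tuples* $(c;c_1,\ldots,c_B)$. A tuple gives a label in $K$ to the node and to each of its $B$ children.

A labeling of all the nodes is *legal* if it uses an allowed tuple at every internal node. The *width* is the largest number of allowed tuples at any node.

We say that the tree *checks $M$ bits* if there are an index set $T$ of size $M$, a set $W$ of size $L$, a bijection $\pi_t$ from the leaves to $W$ for each $t\in T$, and a codeword $C_f:W\to K$ for each $f:T\to\{0,1\}$, with the two properties below. Given $f$ and $t$, a leaf $\ell$ is said to *agree* if its label is $C_f(\pi_t(\ell))$.

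- **Completeness.** For all $f$ and $t$, there is a legal labeling with root label $f(t)$ in which all leaves agree.
- **Soundness.** For all $f$ and $t$, in every legal labeling whose root label is not $f(t)$, at most $L/4$ leaves agree.

Note that the tree and its allowed tuples do not depend on $t$. The index affects only the order in which the codeword is read.

### 3.2 A First Attempt

As motivation, consider the usual method from interactive proofs. Encode $d^v$ bits as a polynomial in $v$ variables over a field of size $q$, with degree less than $d$ in each variable. The label of a node is a claim about the value of the polynomial at a point. Its children carry claims about an axis-parallel line through that point. After $v$ levels, each of the $L=q^v$ points is reached exactly once.

A false claim becomes true at fewer than $d$ of the $q$ children, so the standard soundness argument needs $q$ to be of order $vd$ or more. The width is $q^d$, which is polynomial in $L$ only if $d=O(v)$. Together these conditions limit the number of bits to about $\sqrt L$.

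To do better, we will take lines over an extension field of size $q^2$. This reduces the error at each level by a further factor of $q$. Unfortunately, the extension field also has far too many points. We therefore arrange the variables in matrices, and move in such a way that the "imaginary part" of each matrix has rank at most one.

### 3.3 A Construction of Almost Linear Size

**Theorem 1** *For infinitely many $L$, there is a checking tree with $L$ leaves, width $L^{o(1)}$ and alphabet size at most $(\log_2L)^2$, which checks $M\ge L^{1-o(1)}$ bits.*

**Proof:** Take a sufficiently large integer $s$, and define

$$q=2^s,\qquad r=q/16,\qquad d=\lfloor q/s^3\rfloor,\qquad \Delta=s^2d\le q/s.$$

Let $F\subset K$ be the fields with $q$ and $q^2$ elements. Fix $\omega\in K\setminus F$. Every $\lambda\in K$ can be written uniquely as $\lambda_0+\omega\lambda_1$ with $\lambda_0,\lambda_1\in F$.

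*The encoding.* We use $rs^2$ variables, arranged in $r$ *blocks*, each an $s\times s$ matrix. Choose $H\subset F$ with $|H|=d$. Put $T=(H^{s\times s})^r$, so that $M=d^{rs^2}$.

For $f:T\to\{0,1\}$, let $P_f$ be the unique polynomial of degree less than $d$ in each variable which equals $f$ on $T$. Its total degree in the variables of any one block is less than $\Delta$.

*The walk in one block.* A path from the root to a leaf will describe a walk starting at $t\in T$. The walk changes the blocks one after another, leaving the other blocks fixed while it does so. The current value of the active block is kept in the form

$$X+\omega\,ab^\top,\qquad X\in F^{s\times s},\quad a,b\in F^s.$$

Initially $X$ is the corresponding block $X_0$ of $t$, and $a=b=0$. The block goes through $s+1$ rounds, each consisting of three steps:

1. For a vector $e\in F^s$ specified below, choose a scalar $\mu\in K$ and add $\mu\,ae^\top$. This replaces $X$ by $X+\mu_0ae^\top$, and $b$ by $b+\mu_1e$.
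2. Choose any vector $u\in F^s$. The point does not move.
3. Choose a scalar $\lambda\in K$ and add $\lambda\,ub^\top$. This replaces $X$ by $X+\lambda_0ub^\top$, and $a$ by $a+\lambda_1u$.

We now specify $e$ and the permitted scalars. After $j$ rounds, with vectors $u_1,\ldots,u_j$ chosen in step 2, the $s\times(s+1)$ matrix $[\,X-X_0\mid a\,]$ has the form

$$[\,X-X_0\mid a\,]=\sum_{i=1}^j u_iv_i^\top,\qquad v_i\in F^{s}\times F.\tag{2}$$

To see this, note that step 1 applies the invertible linear map $\tau(x,\alpha)=(x+\mu_0\alpha e,\alpha)$ to each $v_i$. Step 3 then appends the vector $v_{j+1}=(\lambda_0b,\lambda_1)$.

We will keep the vectors $v_i$ linearly independent. Suppose that $v_1,\ldots,v_j$ are independent, where $j\le s$. Let $V$ be their span over $F$, and let $U=F^s\times\{0\}$. The map $\tau$ is invertible and fixes $U$ pointwise, so $\tau(V)\cap U=V\cap U$. There are two cases.

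- If $U\subseteq V$, then $V=U=\tau(V)$. Take $e=0$ and any $\mu$. Every $\lambda$ with $\lambda_1\ne0$ gives $v_{j+1}\notin\tau(V)$.
- Otherwise, take $e$ with $(e,0)\notin V$. At most one value of $\mu_1$ has $(b+\mu_1e,0)\in V$, and we exclude it. The new value of $b$ then satisfies $(b,0)\notin\tau(V)$. Hence the scalars $\lambda$ with $(\lambda_0b,\lambda_1)\in\tau(V)$ form a proper $F$-subspace of $K$. We exclude these scalars, of which there are at most $q$.

In both cases at least $q^2-q$ values remain for each scalar. Using any fixed rule, we select $e$ and permit exactly $q^2-q$ values. By induction, the vectors $e$, $b$ and $v_i$, and the permitted sets, depend only on the earlier scalars in this block. They do not depend on $t$ or on the vectors $u_i$.

After $s+1$ rounds the $v_i$ form a basis of $F^{s+1}$. Fix any permitted sequence of scalars. This fixes the final $b$. By equation (2), the map from $(u_1,\ldots,u_{s+1})$ to the final pair $(X,a)$ is a bijection onto $F^{s\times s}\times F^s$, whatever the value of $X_0$. It follows that *the multiset of end points of the block does not depend on $t$.*

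*The tree.* The tree has one level for each of the $3(s+1)r$ steps, and each node has one child for each permitted choice. Write $z_t(\nu)\in(K^{s\times s})^r$ for the point reached at node $\nu$ when the walk starts at $t$.

The multiset of points at the leaves is the product of the $r$ block multisets, so it is also independent of $t$. Let $W$ be this multiset, with repeated points given distinct names. For each $t$, choose a bijection $\pi_t$ which sends each leaf $\ell$ to a copy of $z_t(\ell)$. Let $C_f(w)$ be the value of $P_f$ at the point named by $w$.

At a node for step 2, the allowed tuples are $(c;c,\ldots,c)$ for $c\in K$. At a node for step 1 or step 3, with permitted set $\Lambda\subset K$, they are

$$\bigl(g(0);\ (g(\lambda))_{\lambda\in\Lambda}\bigr),$$

where $g$ ranges over the univariate polynomials over $K$ of degree less than $\Delta$.

*Completeness.* Label each node $\nu$ with $P_f(z_t(\nu))$. The root has label $f(t)$, all leaves agree, and the tuples for step 2 are allowed. At a node for step 1 or step 3, the children lie at the points $z_t(\nu)+\lambda E$ for $\lambda\in\Lambda$, where the direction $E$ is zero outside one block. The polynomial

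$$g^*(\lambda)=P_f(z_t(\nu)+\lambda E)$$

has degree less than $\Delta$. So these tuples are also allowed.

*Soundness.* Fix a legal labeling whose root label is not $f(t)$. Call a node $\nu$ *true* if its label is $P_f(z_t(\nu))$, and *false* otherwise. The root is false, and the true leaves are exactly those that agree.

All children of a false node for step 2 are false. At a false node for step 1 or step 3, a polynomial $g$ defining the tuple has $g(0)\ne g^*(0)$. Thus $g-g^*$ is nonzero, and fewer than $\Delta$ of the $q^2-q$ children are true.

Now descend from the root by choosing children uniformly at random. This reaches a uniformly distributed leaf. The leaf can be true only if some step goes from a false node to a true one. By the union bound, this has probability at most

$$2(s+1)r\,\frac{\Delta}{q^2-q}\ \le\ \frac18\cdot\frac{s+1}{s}\cdot\frac{q}{q-1}\ \le\ \frac14.$$

*The sizes.* The number of leaves is $L=\bigl((q^2-q)^2q^s\bigr)^{(s+1)r}$, so

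$$q^{r(s+1)(s+2)}\le L\le q^{r(s+1)(s+4)}.\tag{3}$$

The width is at most $q^{2\Delta}\le L^{32/s^3}$. Since $\log_2L\ge q$, the alphabet has size $q^2\le(\log_2L)^2$. Finally,

$$\frac{\log M}{\log L}\ \ge\ \frac{s^2}{(s+1)(s+4)}\cdot\frac{\log d}{\log q}\ =\ 1-O\left(\frac{\log s}{s}\right).$$

Letting $s$ grow proves the theorem. ∎

Here $s$ is of order $\log\log L$, so the $o(1)$ terms are $O(\log\log\log L/\log\log L)$.

## 4. Application of Checking Trees to Parsing

### 4.1 The Lower Bound

We now turn legal labelings into parses. An integer $k$ controls the margin, and none of the $o(1)$ terms depends on it.

**Theorem 2** *For infinitely many $L$ there is an $M\ge L^{1-o(1)}$ with the following property. For every integer $k\ge1$, there are a grammar with $n\le kL^{1+o(1)}$ rules, and an input domain of $kM$ sentences of length $L$, each with a correct parse, such that:*

1. *All rule counts are $0$ or $1$. We can take $R=2\sqrt L$ and $R_\infty=1$, and $\log N=O(L\log\log L)$.*
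2. *For every subset $A$ of these examples, there are weights $\Theta$ which have 2-norm margin at least $R/\sqrt{80k}$ and 1-norm margin at least $1/(6k)$ on every example in $A$, and which misparse every example outside $A$. In each of these mistakes, every word receives the wrong tag.*

*In particular, take the uniform distribution over the examples. For every training sample of size $m$, there are weights which have these margins on the whole sample, and for which*

$$Er(h_\Theta)\ge1-\frac{m}{kM}.$$

**Proof:** Take the tree of theorem 1. Introduce a new label $*$, and allow the additional tuple $(*;*,\ldots,*)$ at each internal node.

The vocabulary is $W\times\{1,\ldots,k\}$. There is a tag $Y_c$ for each $c\in K\cup\{*\}$, and a lexical rule $Y_c\to(w,i)$ for every tag and every word.

For each internal node $\nu$ and label $c$ there is a non-terminal $X_{\nu,c}$. When $\nu$ is a leaf, $X_{\nu,c}$ stands for $Y_c$. Each allowed tuple at a node $\nu$ with children $\nu_1,\ldots,\nu_B$ gives a rule

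$$X_{\nu,c}\to X_{\nu_1,c_1}\cdots X_{\nu_B,c_B}.$$

At the root we keep only the rules with $c=1$ or $c=*$, and replace their left-hand sides by the start symbol. Finally, we split each of these rules into $B-1$ binary rules, using new non-terminals that belong to that rule alone.

The sum of $B-1$ over the internal nodes is $L-1$. So there are at most $L^{1+o(1)}$ binary rules, and there are $(|K|+1)kL$ lexical rules.

For $t\in T$ and $1\le i\le k$, the sentence $x_{t,i}$ lists the words $(\pi_t(\ell),i)$ in the order of the leaves $\ell$. One of its parses has all labels equal to $*$, and we take this to be the correct parse. The others correspond exactly to the legal labelings over $K$ with root label $1$.

A parse expands each node once, and the sentence has no repeated words. So $\Phi$ has $2L-1$ entries equal to one and the rest equal to zero, which gives the values of $R$ and $R_\infty$. The checking tree has fewer than $2L$ nodes, so $N\le|K|^{2L}$. This proves part 1.

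Given $A$, define $f_i(t)=0$ if the example $x_{t,i}$ is in $A$, and $f_i(t)=1$ otherwise. Set

$$\Theta\bigl(Y_*\to(w,i)\bigr)=\tfrac12,\qquad \Theta\bigl(Y_c\to(w,i)\bigr)=1\ \text{ when }c=C_{f_i}(w),$$

and give all other rules weight zero. Then $\|\Theta\|_2^2=5kL/4$ and $\|\Theta\|_1=3kL/2$.

The correct parse scores $L/2$. Any other parse scores the number of its leaves that agree. On an example in $A$, the root label $1$ differs from $f_i(t)$, so soundness limits this number to $L/4$. The gap is therefore at least $L/4$, which gives the stated margins.

On an example outside $A$, completeness gives an incorrect parse with score $L$. So the parser returns an incorrect parse, and no incorrect parse uses the tag $Y_*$. Since $A$ was arbitrary, this also shows that the $kM$ sentences are distinct.

For the final statement, take $A$ to be the set of examples that occur in the sample. ∎

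Consider the case $k=1$. We have $R/\gamma<9$, and the error is still at least $1/2$ when $m=\lfloor M/2\rfloor$. Hence the factor $\log N$ in equation (1) cannot be replaced by $(\log N)^{1-\epsilon}$, $L^{1-\epsilon}$ or $n^{1-\epsilon}$. This remains true if the bound is multiplied by any function of $R/\gamma$ and any polynomial in $\log(nm)$. The same conclusions hold for the 1-norm bound.

Measuring error by the proportion of wrong tags does not help, since each mistake affects every word. Requiring the gap to grow with the Hamming distance does not help either. On the training data, each incorrect parse loses by at least a quarter of its number of wrong tags.

### 4.2 Matching Upper Bounds

Now let $k$ be any integer bounded by a polynomial in $L$. We have $R^2/\gamma^2=80k$, so equation (1) guarantees small constant error after $kL^{1+o(1)}$ examples. More generally, a grammar with $n$ rules has $N\le n^{2L}$. For grammars of polynomial size, equation (1) and theorem 2 therefore give a worst-case sample size of

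$$\frac{R^2}{\gamma^2}\,L^{1\pm o(1)}$$

in this range of margins.

For the 1-norm margin, our lower bound grows as $1/\gamma$, whereas Collins' upper bound grows as $1/\gamma^2$. A standard rounding argument shows that here it is the upper bound which can be improved.

**Theorem 3** *Fix $\gamma>0$, a grammar with $n$ rules, and a distribution over examples of length at most $L$. With probability at least $1-\delta$, every $\Theta$ with 1-norm margin at least $\gamma$ on all $m$ training examples satisfies*

$$Er(h_\Theta)\le\frac{\lceil 8L/\gamma\rceil\ln(2n+1)+\ln(1/\delta)}{m}.$$

**Proof:** Scale so that $\|\Theta\|_1=1$, and let $p=\lceil8L/\gamma\rceil$. Round each weight towards zero to a multiple of $1/p$, giving $\Theta'$. Then $p\Theta'$ is a sum of $p$ vectors, each either zero or a signed coordinate vector. So $\Theta'$ takes at most $(2n+1)^p$ values.

Rounding changes the score of a parse by less than $2L/p\le\gamma/4$. Thus $\Theta'$ has gap greater than $\gamma/2$ on every training example. It has gap at most $\gamma/2$ on every example that $\Theta$ misparses.

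Suppose that a fixed $\Theta'$ has gap at most $\gamma/2$ with probability greater than $\epsilon$. The chance that the sample contains no such example is at most $e^{-\epsilon m}$. A union bound over $\Theta'$ completes the proof. ∎

For polynomial-size grammars, and margins between $1/\mathrm{poly}(L)$ and $1/6$, the corresponding sample size for the 1-norm is therefore $L^{1\pm o(1)}/\gamma$.

The number of rules in theorem 2 is also close to the smallest possible. The next argument uses the view of inference functions as vertices of a Minkowski sum (see Elizalde and Woods, 2007).

**Theorem 4** *Take a grammar with $n$ rules, and $m$ sentences in its language, each of length at most $L$. As $\Theta$ varies, the parser produces at most $(2Lm)^n$ different sequences of outputs on these sentences.*

**Proof:** The vector $\sum_i\Phi(x_i,h_\Theta(x_i))$ takes at most $(2Lm)^n$ values. Suppose it is the same for $\Theta$ and $\Theta'$. Under $\Theta$, the parses chosen by $\Theta'$ then have the largest possible total score, so each of them is optimal for its sentence. The same holds with $\Theta$ and $\Theta'$ exchanged. Both parsers break ties by the same ordering, so their outputs are identical. ∎

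Any grammar with property 2 of theorem 2 must therefore have $n\ge kM/\log_2(2LkM)$. For polynomial $k$, this is $kL^{1-o(1)}$.

## 5. Algorithms

Theorem 2 shows that bad weights with a large margin exist. A training algorithm need not find them. For instance, giving weight one to the rules $Y_*\to(w,i)$, and zero to the rest, separates all the examples with $R^2/\gamma^2=4k$. By theorem 11 of (Collins, 2004), the perceptron then makes at most $4k$ mistakes.

Section 8.1 of that paper also proposes a linear program, motivated by the 1-norm bound:

Minimize

$$\|\Theta\|_1+C\sum_i\epsilon_i$$

subject to $\epsilon_i\ge0$ and

$$\Theta\cdot\Phi(x_i,y_i)-\Theta\cdot\Phi(x_i,y)\ge1-\epsilon_i\qquad\text{for all } i\text{ and all }y\in\mathbf{GEN}(x_i),\ y\ne y_i.$$

We show that this method can be forced to overfit. For this result we use a *rule-factored* representation. Each rule carries a vector of real-valued features, and $\Phi(x,y)$ is the sum of these vectors over the rule occurrences in $y$. This is more general than rule counts, but the CKY algorithm still finds the best parse.

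**Theorem 5** *For infinitely many $L$, there are a grammar with at most $L^{2+o(1)}$ rules, a rule-factored representation with at most $L^{1+o(1)}$ features, and an input domain of $M\ge L^{1-o(1)}$ sentences of length $L+1$, each with a correct parse, such that:*

1. *We can take $R_\infty=12$, and some parameter vector has 1-norm margin at least $1/2$ on all the examples.*
2. *For every nonempty training sample of these examples, and every $C\ge2$, the linear program has a unique solution. This solution has no slack, has 1-norm margin at least $1/2$ on the sample, and misparses every sentence outside the sample.*

**Proof:** See the appendix.

Under the uniform distribution, the linear program therefore needs at least $M/2$ examples to reach error $1/2$. In contrast, multiplicative updates in the style of (Littlestone, 1988), applied to differences of feature vectors, make $O(R_\infty^2\gamma^{-2}\log n)=O(\log L)$ mistakes on the same problem.

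## 6. Discussion

### 6.1 Relationship to Other Margin Bounds

The closest lower bound is that of Daniely and Shalev-Shwartz (2014), described in the introduction. Theorem 2 recovers its dependence on $R/\gamma$ and $N$, up to a factor $L^{o(1)}$, within rule-count grammars of almost minimal size. We do not claim a lower bound for their particular sequence-labeling class, which is normalized differently.

Taskar et al. (2003), Cortes et al. (2016) and Mustafa et al. (2021) give upper bounds with no $\log N$ term, for models that decompose into local factors. These bounds measure the radius one factor at a time. For example, theorem 1 of Mustafa et al. involves the largest norm of a factor multiplied by the number of factors. For our parses this product has order $L$, while $R$ has order $\sqrt L$. After squaring, the factor $L$ reappears. Theorem 2 shows that no uniform bound can combine the radius used by Collins with the logarithmic terms in these later results.

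Feldman (2016) proved lower bounds, linear in the dimension, for uniform convergence in stochastic convex optimization. We take from his work the idea of using a codeword as the parameter vector, with one loss function for each message bit. His losses can be computed efficiently using algorithms for the code, but this does not express them as maxima over the derivations of a small grammar. Theorem 1 supplies that step.

Theorem 5 uses two further ideas from this literature. Feldman exploits the linearity of the 1-norm on the positive orthant, and Shalev-Shwartz et al. (2009) modify an objective to make a bad minimizer unique. Burla and Livni (2026) show that all empirical minimizers can fail for general convex losses in linear dimension.

### 6.2 Relationship to Codes and Interactive Proofs

The encoding $P_f$ is the standard low-degree extension (Babai et al., 1991). The soundness argument, in which a false claim survives the choice of a random point on a line, goes back to Lund et al. (1992). Goldwasser et al. (2015) use such arguments with verifiers that have little memory. In our setting the width plays the role of memory, and $\log_2L$ is the number of random bits. We need this number to be $(1+o(1))\log_2M$, since a constant factor would change the exponent in theorem 2.

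Moshkovitz and Raz (2008) obtain low-degree tests of almost linear size by taking directions from a subfield. If $F^s$ is identified with a field, our rank-one matrices are scalar multiples of such directions. The new ingredient here is the walk in section 3.3. It preserves the rank-one form, has a small error at each step, and makes the end point exactly independent of the start with almost no wasted randomness.

Briët et al. (2017) relate failures of uniform convergence to locally decodable codes. In their construction the gap shrinks as the number of queries grows. Codes with a constant number of queries cannot have almost linear length (Katz and Trevisan, 2000), so that construction does not give theorem 2 at a constant margin.

## 7. Conclusions

We have shown that efficient parsing does not remove the dependence on sentence length from margin bounds. For weighted grammars of polynomial size, Collins' 2-norm bound gives the right worst-case sample size for constant error, up to a factor $L^{o(1)}$. His 1-norm bound has almost the right dependence on length. With rule-factored features, the associated linear program can incur this dependence.

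Several questions remain open:

- Can the factor $L^{o(1)}$ be removed for polynomial-size grammars at a constant margin?
- Does theorem 2 hold for finite-state models of polynomial size? Our construction relies on the nesting available in a tree.
- Does the boosting algorithm in section 8.2 of (Collins, 2004) overfit in the same way as the linear program?

## Appendix: Proof of theorem 5

We use the objects from the proof of theorem 1. The plan is to add incorrect parses whose constraints force the linear program to compute $C_f$, where $f$ indicates the unseen sentences.

*A circuit for the encoding.* Let $Z$ be the set of matrices $X+\omega ab^\top$ with $X\in F^{s\times s}$ and $a,b\in F^s$. Then $H^{s\times s}\subseteq Z$ and $|Z|\le q^{s^2+2s}$. Every leaf point lies in $Z^r$.

Starting from $f$, we compute $P_f$ on $Z^j\times(H^{s\times s})^{r-j}$ for $j=1,\ldots,r$ in turn. By interpolation in block $j$, each value is a fixed linear combination of $d^{s^2}$ values from the previous stage. This gives a circuit over $K$ in which each gate has two inputs. Call its inputs and gate outputs *wires*. For large $s$, equation (3) shows that the number of wires is at most

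$$(r+1)\,q^{s^2}q^{r(s^2+2s)}\le q^{r(s^2+3s)}\le L.$$

For each $w\in W$, add a separate gate, also called $w$, which copies the value $C_f(w)$. The total number of wires $J$ then satisfies $M\le J\le2L$.

*The features.* There is a parameter $\Theta(g,c)$ for each wire $g$ and each value $c$ in its range. The range is $\{0,1\}$ for an input $t\in T$, and $K$ for a gate. So there are at most $2L|K|$ features. Define

$$\sigma=\sum_{g,c}\Theta(g,c),\qquad \rho=\sum_{t\in T}\Theta(t,0),\qquad \kappa=\frac1{2M}.$$

We use three kinds of linear form $\psi(\Theta)$:

- **(a)** For each wire $g$, the form $\sum_c\Theta(g,c)-\sigma/J$.
- **(b)** For each gate $g$ with input wires $g',g''$, and each pair of input values $c',c''$, with resulting output $c$, the form $\Theta(g,c)-\Theta(g',c')-\Theta(g'',c'')+\sigma/J$.
- **(c)** For each $t\in T$, the form $\psi_t=\Theta(t,0)-\sigma/J$.

*The grammar.* Take the grammar of theorem 2 with $k=1$, identifying its vocabulary with $W$. This time keep the two root non-terminals, calling them $X_1$ and $X_*$. Sentence $t$ consists of a new marker word $t$, followed by $x_{t,1}$.

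Add a tag $Q$ which generates every marker. For each form $\psi$, add a tag $Q_\psi$. For kinds (a) and (b) this tag generates every marker, while $Q_{\psi_t}$ generates only $t$. Let $S$ be a new start symbol.

We specify the feature vector of a rule by giving its score as a linear function of $\Theta$:

| Rule | Score |
|---|---|
| $S\to Q\ X_*$ | $0$ |
| $S\to Q_\psi\ X_*$ | $-(\sigma-\kappa\rho+\psi)$ |
| $S\to Q\ X_1$ | $-2\sigma$ |
| $Y_c\to w$, for $c\in K$ | $(4J/L)\,\Theta(w,c)$ |

All other rules score zero. The correct parse is the one that begins with $S\to Q\ X_*$.

There are $O(L|K|^2)$ forms, and hence at most $L^{2+o(1)}$ rules. Each word occurs once in a sentence, and $4J/L\le8$. It follows that every entry of the feature vector of a parse has absolute value at most 6. So we can take $R_\infty=12$.

*A solution.* Let $A\subseteq T$ be the nonempty set of indices in the training sample. Let $f$ be $0$ on $A$ and $1$ elsewhere. Define $\Theta^A(g,c)=1/J$ if wire $g$ has value $c$ on input $f$, and $\Theta^A(g,c)=0$ otherwise. Put

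$$\gamma_A=1-\frac{\kappa|A|}{J}>\frac12.$$

For $\Theta^A$ we have $\|\Theta^A\|_1=\sigma=1$ and $\rho=|A|/J$. All forms of kinds (a) and (b) are nonnegative, and so is $\psi_t$ for $t\in A$. On a training sentence, every parse that uses a tag $Q_\psi$ therefore scores at most $-\gamma_A$.

A parse that uses $X_1$ scores $-2+4\alpha$, where $\alpha$ is the proportion of its leaves that agree. For $t\in A$, soundness makes this at most $-1$. For $t\notin A$, completeness gives a parse with score $2$.

The correct parse always scores zero. Thus $\Theta^A$ has margin at least $\gamma_A$ on the sample, and misparses every other sentence. Taking $A=T$ proves part 1.

*Uniqueness.* Suppose that $\|\Theta\|_1=1$, and that $\Theta$ has gap at least $\gamma_A$ on every training example. We show that $\Theta=\Theta^A$.

Let $\beta$ be the total absolute value of the negative entries of $\Theta$, so that $\sigma=1-2\beta$. Let $-\eta$ be the smallest value among the forms of kinds (a) and (b) and the forms $\psi_t$ with $t\in A$. The forms of kind (a) sum to zero, so $\eta\ge0$. The inequalities $\psi_t\ge-\eta$ give

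$$\rho\ \ge\ |A|\left(\frac{\sigma}{J}-\eta\right)-\beta\ \ge\ \frac{|A|}{J}-3\beta-M\eta.$$

Some training sentence has an incorrect parse corresponding to the form with value $-\eta$. Hence

$$\gamma_A\ \le\ \sigma-\kappa\rho-\eta\ \le\ \gamma_A-(2-3\kappa)\beta-\frac\eta2.$$

This forces $\beta=\eta=0$, and then $\rho=|A|/J$.

Thus $\Theta$ is nonnegative, and the forms of kind (a) give each wire total weight $1/J$. For $t\in A$, the form $\psi_t$ puts all of this weight on the value $0$. These terms account for the whole of $\rho$. So for $t\notin A$, all the weight is on the value $1$.

Now take the gates in order of evaluation. If both input wires of a gate have weight $1/J$ on their true values, a form of kind (b) forces the same for its output. By induction, $\Theta=\Theta^A$.

*The linear program.* The point $\Theta^A/\gamma_A$, with no slack, is feasible and has cost $1/\gamma_A<2$. Consider any feasible point, and let $\epsilon=\max_i\epsilon_i$. If $\epsilon\ge1$, its cost is at least $C\ge2$.

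Otherwise, all its training gaps are at least $1-\epsilon>0$. We have just shown that no parameter vector has 1-norm margin greater than $\gamma_A$ on the whole sample. Hence $\|\Theta\|_1\ge(1-\epsilon)/\gamma_A$, and the cost is at least

$$\frac1{\gamma_A}+\left(C-\frac1{\gamma_A}\right)\epsilon.$$

An optimal point must therefore have $\epsilon=0$ and $\|\Theta\|_1=1/\gamma_A$. By the uniqueness just proved, it is $\Theta^A/\gamma_A$. This proves part 2. ∎
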